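# Dimension and Power of Truncated Gaussian Pivots for the Randomized LASSO under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panigrahi, Fry and Taylor obtain exact inference after the randomized LASSO by conditioning on linear functions of its solution until a bivariate truncated Gaussian remains. We determine how much information any such reduction to $k+1$ dimensions can retain. We assume an i.i.d. Gaussian design with $p/n\to\kappa\in(0,1)$, known noise variance, a fixed penalty, and bounded coefficients with $o(n)$ exceptions. The randomization corresponds to holding out $n_2$ observations, where $\log n\ll n_2\le n/2$. If the linear functions depend only on the design, the target and the selection outcome, the best effective sample size has order $n_2+\sqrt{kn_2}$ for every $k\le p$. We also find the exact order when they may depend on the nuisance statistic. For each fixed split proportion in this range, we give a model in which every reduction with $k=o(n)$ is arbitrarily close to data splitting, while the unreduced pivot retains almost the whole sample.

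## 1 Introduction

Lee et al. (2016) showed that a truncated Gaussian distribution yields exact confidence intervals after the LASSO. These intervals can be very long (Kivaranovic and Leeb, 2021). Randomizing the selection shortens them (Tian and Taylor, 2018), but the pivot then involves one integration variable for every selected feature.

Panigrahi, Fry and Taylor (2024), henceforth PFT, remove all but one of these variables by further conditioning. In their experiments, the resulting bivariate pivot loses little power and improves considerably on data splitting. They observe that other conditioning directions are possible and leave the best choice open. One could also keep three variables, or a hundred, and accept a harder integral in return for more power.

In this paper, we find how much any of these choices can achieve when the selected model is large. We measure power by the Fisher information left for inference, expressed as an effective sample size. A conditioning rule of dimension $k$ leaves $k$ directions of the LASSO solution free. It is *static* if these directions are determined by the design, the target and the selection outcome, as in PFT. It is *adaptive* if they may also depend on the nuisance statistic. Table 1 summarizes the answer.

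**Table 1.** Effective sample size under Assumption 1 (Gaussian design in proportional dimensions, fixed penalty, mostly bounded coefficients, $\log n\ll n_2\le n/2$).

| Method | Effective sample size |
|---|---|
| Data splitting | $n_2$ |
| Pivot of PFT | $(1+o(1))\,n_2$ |
| Best static rule of dimension $k$ | $\asymp n_2+\sqrt{kn_2}$ |
| Best adaptive rule of dimension $k$ | $\asymp n_2+\sqrt{nn_2/\log(e+\sqrt{nn_2}/k)}$ |

Thus a static rule can beat splitting by an unbounded factor only if its dimension far exceeds the number of held-out observations. At a fixed split proportion, we obtain a bound with an explicit constant for all adaptive rules with $k=o(n)$. It shows that reducing the dimension can cost essentially the entire benefit of reusing the selection data.

Section 2 gives the setting and reviews earlier work. Section 3 states the bounds and the rules that attain them. Section 4 gives an example with the largest possible loss, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

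## 2 Background

### 2.1 Some preliminaries

We write $\|x\|$ for the Euclidean norm and $\|x\|_K^2=x^\top Kx$. The standard basis vectors are $e_j$, and $\Phi$ is the standard normal distribution function.

Given $X$, let $y\sim\mathcal N(X\beta,I_n)$ and $w\sim\mathcal N(0,\tau^2X^\top X)$ be independent. The randomized LASSO is
$$\widehat b=\operatorname*{argmin}_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1-w^\top b .$$
This is the data carving randomization of PFT. It corresponds to holding out $n_2=n\tau^2/(1+\tau^2)$ observations.

**Assumption 1.** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $p/n\to\kappa\in(0,1)$. The penalty $\lambda>0$ is fixed. The vector $\beta$ is deterministic, and $|\beta_i|\le L_0$ for all but $o(n)$ indices. Finally, $\tau\le1$ and $n_2/\log n\to\infty$.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa,\lambda,L_0$. Subscripts indicate further dependence.

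Let $E$ be the support of $\widehat b$, let $S$ be its signs, and let $G=(S,U)$ be the subgradient of the $\ell_1$ norm at the solution. The targets are the entries of $\beta^E=(X_E^\top X_E)^{-1}X_E^\top X\beta$. Their least squares estimator is $\widehat\beta^E$. Absorbing the signs, define
$$K=\operatorname{diag}(S)X_E^\top X_E\operatorname{diag}(S),\qquad \Sigma=K^{-1},\qquad O=(|\widehat b_i|)_{i\in E},$$
$$Y=\operatorname{diag}(S)\widehat\beta^E-\lambda\Sigma\mathbf 1,\qquad \nu=\operatorname{diag}(S)\beta^E-\lambda\Sigma\mathbf 1,\qquad W=O-Y.$$

Represent $w=X^\top\omega$ with $\omega\sim\mathcal N(0,\tau^2I_n)$, and put $\tilde y=y+\omega$. Let $P_E^\perp$ project onto the orthogonal complement of the selected columns. The stationarity conditions give
$$W=\Sigma\operatorname{diag}(S)X_E^\top\omega,\qquad \lambda U=X_{E^c}^\top\{P_E^\perp\tilde y+\lambda X_E(X_E^\top X_E)^{-1}S\}.\tag{1}$$
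Hence, given $(X,E,S)$, the pair $(Y,O)$ is independent of $(U,P_E^\perp y)$ and has density proportional to
$$\exp\Big\{-\tfrac12\|Y-\nu\|_K^2-\tfrac1{2\tau^2}\|O-Y\|_K^2\Big\}\,1\{O>0\}.\tag{2}$$

For a target $j\in E$, put
$$T=Y_j,\qquad \gamma=\gamma^j=\Sigma e_j/\Sigma_{jj},\qquad \Gamma=Y-\gamma T.$$
The usual nuisance statistic $\widehat\Gamma^j$ is the component of $y$ orthogonal to the weight vector of $\widehat\beta^E_j$. It is equivalent to $(\Gamma,P_E^\perp y)$. Given $\Gamma$, the law of $(T,O)$ depends on $\beta$ only through $\nu_j$, and so only through $\beta_j^E$. Note that $\|\gamma\|_K^2=1/\Sigma_{jj}$.

### 2.2 Existing work

**Data splitting.** Conditioning on all of $O$ leaves $T$ Gaussian with variance $\Sigma_{jj}n_2/n$. This is the splitting method of Rasines and Young (2023).

**The unreduced pivot.** Conditioning only on $G$ and $\widehat\Gamma^j$ leaves an integral over an $|E|$-dimensional orthant. Liu (2023) evaluates it numerically. Panigrahi and Taylor (2023) instead approximate a selective likelihood.

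**The bivariate pivot.** PFT allow $O$ to vary along one line. They choose the direction $\gamma$, and their Proposition 3.2 shows that this choice loses nothing when the truncation is ignored. They also mention the direction $e_j$.

### 2.3 Warm-up

Here is a heuristic for the term $\sqrt{kn_2}$. It plays no role in the proofs.

Suppose that order $n$ entries of $O$ are spread over $(0,1)$, and that $|\gamma_i|\approx n^{-1/2}$ for $i\ne j$. After conditioning, about $k$ dimensions of $W$ remain hidden. The hidden noise in a typical coordinate therefore has size $\epsilon=\tau\sqrt{k/n}$.

About $n\epsilon$ entries of $O$ lie within $\epsilon$ of zero. The sign constraint on each of them locates $T$ to within $\epsilon\sqrt n$. Pooling these constraints leaves a variance of order $\epsilon$, which is worth $n\epsilon\asymp\sqrt{kn_2}$ observations.

### 2.4 Connections with other work

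Leftover Fisher information was introduced by Fithian, Sun and Taylor (2014), who showed that finer conditioning reduces it on average. Kivaranovic and Leeb (2024) proved that intervals from a bivariate pivot with a randomized response are shorter than splitting intervals. When the truncation set is bounded on one side, the gap closes as the observation diverges on that side. Our bounds concern typical data and all conditioning subspaces.

Liu (2023) raises the concern that the conditioning in PFT may cost power and examines it by simulation. He and Liu (2026) avoid extra conditioning by pseudo-marginal sampling.

The closest theory that we know of is due to Ota (2026), who studies the LASSO without randomization in proportional dimensions. He derives a Poisson limit for the nearby sign constraints and shows that polyhedral intervals are typically inflated by a factor of order $\sqrt n$. The same small coefficients drive our results. We treat randomized selection and optimize over subspaces of every dimension.

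Our proofs use the inequality of Brascamp and Lieb (1976), a Cramér–Rao argument, and the Gaussian decoupling used for spin systems by Bauerschmidt and Bodineau (2019).

## 3 Information in truncated Gaussian pivots

### 3.1 Conditioning event

A *rule of dimension $k$* assigns to each $j\in E$ a subspace $D\subseteq\mathbb R^E$ with $\dim D\le k$. A static rule chooses $D$ from $(X,G,j)$ and independent randomness. An adaptive rule may also use $\widehat\Gamma^j$. Inference is conditional on
$$\mathcal F_j=\sigma\big(X,\ G,\ \widehat\Gamma^j,\ D,\ O\bmod D\big),$$
where $O\bmod D$ is the projection of $O$ onto $D^\perp$.

By (2), the conditional law of $(T,O)$ is a truncated Gaussian in at most $k+1$ dimensions. The conditional distribution function of $T$ is an exact pivot. The rule of PFT is $D=\operatorname{span}(\gamma)$.

The conditional Fisher information about $\beta^E_j$, relative to its value without selection, is
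$$\mathcal I_j=\operatorname{Var}(T\mid\mathcal F_j)/\Sigma_{jj}.$$
Every rule satisfies
$$n_2/n\le\mathcal I_j\le1.\tag{3}$$
The first inequality follows by conditioning further on $O$. The second holds because convex truncation cannot increase a Gaussian variance.

This quantity governs interval length.

**Proposition 3.1.** Let $0<\alpha<1/2$ and $\eta>0$. Conditionally on $\mathcal F_j$, the following hold.

1. Any interval with conditional coverage at least $1-\alpha$ for all values of $\beta^E_j$ has length at least $c_\eta(\Sigma_{jj}/\mathcal I_j)^{1/2}$, with probability at least $1-2\alpha-\eta$.
2. The equal-tailed interval from the pivot has length at most $C_{\alpha,\eta}(\Sigma_{jj}/\mathcal I_j)^{1/2}$, with probability at least $1-\eta$.

We define the *effective sample size* of a rule as
$$N=n\,\frac{\mathbb E\sum_{j\in E}\mathcal I_j}{\mathbb E|E|}.$$
Let $N_k^{\rm st}$ and $N_k^{\rm ad}$ be its suprema over static and adaptive rules of dimension $k$.

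### 3.2 Optimal rates

**Theorem 3.2.** Under Assumption 1, for all large $n$ and all $1\le k\le p$,
$$N_k^{\rm st}\asymp n_2+\sqrt{kn_2},\qquad\quad N_k^{\rm ad}\asymp n_2+\sqrt{\frac{nn_2}{\log\big(e+\sqrt{nn_2}/k\big)}}.$$
The upper bounds apply even to rules tuned to the true $\beta$. The lower bounds are attained by rules that use no knowledge of $\beta$ beyond $L_0$.

The unreduced pivot corresponds to $k=p$. Suppose that $n_2=o(n)$. To retain a constant fraction of the unreduced information, a static rule needs $k\gtrsim n$, and an adaptive rule needs $k\gtrsim\sqrt{nn_2}$.

An adaptive line comes within a factor of order $\sqrt{\log n}$ of the unreduced pivot. Raising its dimension to $(nn_2)^{0.49}$ improves it by only a constant factor.

### 3.3 Pivots of low dimension

When $n_2\asymp n$, all the rates above have order $n$, so constants matter. Let
$$R_j^2=1-\frac1{K_{jj}\Sigma_{jj}}$$
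be the uncentered $R^2$ from regressing $X_j$ on the other selected features.

**Theorem 3.3.** Under Assumption 1, consider either

1. static rules of dimension $k=o(n_2)$, or
2. adaptive rules of dimension $k=o(n)$, with $\tau$ fixed.

For every $\eta>0$, with probability tending to one,
$$\mathbb E[\mathcal I_j\mid X,E,S]\le(1+\eta)\frac{\tau^2}{\tau^2+R_j^2}\qquad\text{for all }j\in E.$$
For the rule of PFT, the right side can be replaced by $(1+\eta)n_2/n$.

The theorem covers every selected variable, however strong its own signal.

**Remark 1.** The constant is attained for strong targets. Take $D=\operatorname{span}(e_j)$. Since $\min_u\|ue_j-\gamma\|_K^2=R_j^2/\Sigma_{jj}$, the conditional Gaussian before truncation gives exactly $\mathcal I_j=\tau^2/(\tau^2+R_j^2)$. The only remaining constraint is $O_j>0$. By Lemma A.1(a,c), the untruncated standard deviation of $O_j$ is at most $C\tau$. The constraint is therefore negligible when $O_j/\tau\to\infty$ in probability. For such targets, this line is asymptotically optimal among all the rules in Theorem 3.3.

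### 3.4 Choice of conditioning

For $B\subseteq E$, let $\gamma_B$ be $\gamma$ with its entries outside $B$ set to zero. Partition $E$ into a frozen set $F$ and blocks $B_1,\dots,B_m$, and take
$$D=\operatorname{span}(\gamma_{B_1},\dots,\gamma_{B_m}).$$
The truncation region is then a box. A single block with $F=\emptyset$ gives the rule of PFT.

**Proposition 3.4.** Fix $(X,E,S)$ with $M^{-1}I\preceq K\preceq MI$. For any partition determined by $\Gamma$,
$$\mathbb E[\mathcal I_j^{-1}\mid\Gamma]\le1+\frac{C_M}{\tau^2}\Bigg\{\|\gamma_F\|^2+\sum_{l}\|\gamma_{B_l}\|^2\sum_{i\in B_l}\mathbb P\bigg(O_i\le\frac{\tau|\gamma_i|}{\|\gamma_{B_l}\|}\ \bigg|\ \Gamma\bigg)\Bigg\}.\tag{4}$$
Blocks with $\gamma_{B_l}=0$ are omitted from the sum.

The following two rules attain the rates in Theorem 3.2.

**Static rule.** Take $F=\emptyset$. Divide $E$ into at most $k$ blocks of size at most $\lceil n/k\rceil$, using the same blocks for every target.

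**Adaptive rule.** Let $\widehat o_i$ be the conditional mean of $O_i$ given $\Gamma$ under (2), computed with $\nu_j=0$. For a large constant $C_1$, put
$$h^2=C_1\log(e+n\tau/k),\qquad H_r=\{i\in E\setminus\{j\}:\widehat o_i\le2^rh\tau\}\quad(r\ge0).$$
Freeze $F=H_0$. For each $r\ge1$ with $2^{r+1}\le k$, divide $H_r\setminus H_{r-1}$ as evenly as possible into $\lfloor k2^{-r-1}\rfloor$ blocks. Put all remaining indices, including $j$, into one last block. There are at most $k$ blocks in total.

## 4 An example with the largest possible loss

By (3), every effective sample size lies between $n_2$ and $n$. Reducing the dimension can move it from one end of this range to the other.

**Corollary 4.1.** Fix $\tau\in(0,1]$, $\lambda>0$ and $\eta\in(0,1)$. There are $\kappa\in(0,1)$ and $L_0<\infty$ such that, under Assumption 1 with $\beta=L_0\mathbf 1$,
$$\liminf_{n\to\infty}\frac{N_p^{\rm st}}{n}\ge1-\eta,\qquad\text{whereas}\qquad\limsup_{n\to\infty}\frac{N^{\rm ad}_{k_n}}{n_2}\le1+\eta\quad\text{for every }k_n=o(n).$$

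At the split proportion $0.8$, for instance, there is a model in which the unreduced pivot retains at least $99\%$ of the information. In the same model, no rule of sublinear dimension retains more than $21\%$ in the limit. Splitting retains $20\%$.

## 5 Discussion

The loss comes from sign constraints on small active coefficients. A pivot that integrates over many directions can move around these constraints, while a pivot confined to a few directions must either meet them or freeze the coefficients involved.

Our results concern selected models whose size is proportional to $n$. They do not conflict with the experiments of PFT, whose simulations have five signals and whose data analysis selects fourteen features.

We have not treated $p\ge n$, unknown variance, or other randomization covariances. The bounds do not cover nonlinear conditioning, or linear functions of $O$ chosen after seeing the values of earlier ones. The adaptive rule uses the mean of a high-dimensional truncated Gaussian, so it establishes sharpness without being computationally cheap.

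## Appendix

### A.1 Preliminary results

We use three standard facts.

**(F1)** For a density $e^{-\Psi}$ on a convex set with $\nabla^2\Psi\succ0$, we have $\operatorname{Var}(a^\top x)\le\mathbb E[a^\top(\nabla^2\Psi)^{-1}a]$ (Brascamp and Lieb, 1976).

**(F2)** Under a Gaussian restricted to a convex set, every linear function has a log-concave law. It is sub-Gaussian about its mean, with variance proxy at most its unrestricted variance. This follows from Prékopa's theorem and from (F1) applied to exponential tilts.

**(F3)** A log-concave density on $\mathbb R$ with mean zero and variance one is bounded by one and has uniformly exponential tails (Lovász and Vempala, 2007). Its modes lie in $[-\sqrt3,\sqrt3]$ (Johnson and Rogers, 1951).

**Lemma A.1.** Under Assumption 1, there is $M=M(\kappa)$ such that each of the following fails with probability exponentially small in $n$.

(a) $M^{-1}I\preceq X^\top X\preceq MI$.

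(b) $|E|\ge cn$ and $\|\widehat b-\beta\|+\|O-\nu\|+\|W\|/\tau\le C\sqrt n$, with constants that do not depend on $\beta$ or $L_0$.

(c) $R_j^2\ge c$ for all $j\in E$.

(d) For given $\eta>0$ and a suitable $\delta=\delta(\eta,\kappa)>0$, we have $\sum_{i\in B}(X_i^\top X_j)^2\le\eta$ whenever $j\notin B$ and $|B|\le\delta n$.

(e) $\sum_{j\in E}\max_{i\in E\setminus\{j\}}|\Sigma_{ij}|\le C\sqrt{n\log n}$.

*Proof.* Part (a) is the usual bound on the extreme singular values of a Gaussian matrix (Davidson and Szarek, 2001). We intersect all further events with (a).

For a fixed pair $(E,S)$, the expression for $\lambda U$ in (1) is Gaussian with covariance at least $M^{-1}I$. Splitting off an independent $\mathcal N(0,M^{-1}I)$ summand shows that
$$\mathbb P(\|U\|_\infty\le1\mid X)\le\{2\Phi(\lambda\sqrt M)-1\}^{p-|E|}.$$
A union bound over pairs with $|E|<cn$ proves the first claim of (b) for small $c$. The second follows from (1), Gaussian norm bounds, and the identities
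$$X^\top X(\widehat b-\beta)=X^\top(\tilde y-X\beta)-\lambda G,\qquad K(O-\nu)=\operatorname{diag}(S)X_E^\top(\tilde y-X\beta).\tag{5}$$

Given $X_j$, the products $X_i^\top X_j$ for $i\ne j$ are i.i.d. $\mathcal N(0,\|X_j\|^2/n)$. By a binomial tail bound, for small $c'$ at most $cn/2$ of them are below $c'/\sqrt n$ in absolute value. Since $R_j^2\ge M^{-2}\sum_{i\in E\setminus\{j\}}(X_i^\top X_j)^2$, part (c) follows from (b).

For (d), use $\mathbb P(\chi^2_d>t)\le2^{d/2}e^{-t/4}$ and a union bound over $j$ and $B$.

For (e), fix a set $E$ and a matrix $J$ whose rows each have one nonzero entry, equal to $\pm1$ and off the diagonal. On the set (a), the function $g(X)=\operatorname{tr}\{J(X_E^\top X_E)^{-1}\}$ is bounded by $Mn$ and is $C\sqrt n$-Lipschitz in the Frobenius norm. Its integral over that set is zero, by symmetry under column sign changes.

Extend $g$ to all matrices with the same two bounds. Then $\mathbb Eg=o(1)$, and Gaussian concentration gives $\mathbb P(g>1+t)\le e^{-ct^2}$. Take $t=C\sqrt{n\log n}$ and a union bound over the at most $(2p)^p$ pairs $(E,J)$. ∎

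**Proof of Proposition 3.1.** Standardize $T$ under its conditional law, which is log-concave. Changing $\nu_j$ by $b(\Sigma_{jj}/\mathcal I_j)^{1/2}$ tilts the standardized law $P_0$ by $e^{bt}$. Call the tilted law $P_b$.

By (F3), $\mathrm{KL}(P_0\|P_b)=\log\mathbb E e^{bT}\le Cb^2$ for small $b$. Choose $b=c_\eta$ so that the total variation distance is at most $\eta$. A valid interval then contains both parameter values with $P_0$-probability at least $1-2\alpha-\eta$.

For the second claim, let $F_0$ be the distribution function of $P_0$. Its density is at most one, so for $b>0$,
$$P_{-b}(T\ge t)\le\frac{\int_t^\infty e^{-b(x-t)}dx}{F_0(t)}=\frac1{bF_0(t)}.$$
With the symmetric bound, the confidence interval for $b$ has length at most $(2/\alpha)\{F_0(T)^{-1}+(1-F_0(T))^{-1}\}$. The claim follows because $F_0(T)$ is uniform. ∎

### A.2 Upper bounds on information

We work conditionally on $(X,E,S)$, with (a) in force. We also condition on $U$, $P_E^\perp y$ and the rule's own randomness, none of which changes (2). Thus $D$ is fixed for a static rule and is a function of $\Gamma$ for an adaptive rule.

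We first add noise that converts the hard sign constraints into curvature. Let $0<\epsilon^2\le\tau^2/(2M)$, and put
$$\Lambda=I-\epsilon^2\tau^{-2}K,\qquad Z=Y+\Lambda W+\zeta,$$
where $\zeta\sim\mathcal N(0,\epsilon^2\Lambda)$ is independent of $(Y,O)$.

Before truncation, $Y$, $Z-Y$ and $O-Z$ are independent, with covariances $\Sigma$, $\tau^2\Sigma-\epsilon^2I$ and $\epsilon^2I$. After truncation, $(Y,Z)$ therefore has density proportional to
$$\exp\Big\{-\tfrac12\|Y-\nu\|_K^2-\tfrac12\|Z-Y\|_J^2\Big\}\prod_{i\in E}\Phi(Z_i/\epsilon).\tag{6}$$
Here $J=(\tau^2\Sigma-\epsilon^2I)^{-1}$ satisfies $\tau^{-2}K\preceq J\preceq2\tau^{-2}K$.

Put $D'=\Lambda(D+\operatorname{span}(\gamma))$. Define the symmetric matrix $\Pi$ by
$$v^\top\Pi v=\max_{0\ne r\in D'}\frac{(v^\top r)^2}{\|r\|_K^2}.$$
Then $0\preceq\Pi\preceq\Sigma$ and $\operatorname{rank}\Pi\le k+1$, so $\operatorname{tr}\Pi\le2Mk$. Let $\psi(x)=x/(1+x)$.

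**Lemma A.2.** For any random vector $v$ supported on $\{i:Z_i\le0\}$,
$$\mathbb E\,\mathcal I_j\le\mathbb E\,\psi\bigg(\frac{Q(v)}{\Sigma_{jj}(v^\top\gamma)^2}\bigg),\qquad Q(v)=C\epsilon^2\|v\|^2+\tau^2v^\top\Pi v.$$
The integrand is read as one when $v^\top\gamma=0$.

*Proof.* Since $W=O-\Gamma-\gamma T$, the vector $\Lambda W\bmod D'$ is $\mathcal F_j$-measurable. Hence $\mathcal F'=\sigma(\Gamma,(Z-Y)\bmod D')$ is contained in $\sigma(\mathcal F_j,\zeta)$. By independence of $\zeta$,
$$\mathbb E\operatorname{Var}(T\mid\mathcal F_j)=\mathbb E\operatorname{Var}(T\mid\mathcal F_j,\zeta)\le\mathbb E\operatorname{Var}(T\mid\mathcal F').$$

Given $\mathcal F'$, the pair $(Y,Z)$ moves in directions $(t\gamma,t\gamma+r)$ with $r\in D'$. In such a direction, the Hessian of the negative logarithm of (6) is
$$\frac{t^2}{\Sigma_{jj}}+\|r\|_J^2+\sum_i\theta_i(t\gamma_i+r_i)^2,\qquad\theta_i=-\epsilon^{-2}(\log\Phi)''(Z_i/\epsilon).$$
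The function $-(\log\Phi)''$ is positive and continuous, and tends to one at $-\infty$. Thus $\theta_i\ge c\epsilon^{-2}$ when $Z_i\le0$.

Apply Cauchy–Schwarz to $t\,v^\top\gamma=v^\top(t\gamma+r)-v^\top r$. This gives
$$t^2(v^\top\gamma)^2\le Q(v)\Big\{\sum_i\theta_i(t\gamma_i+r_i)^2+\|r\|_J^2\Big\}.$$
The Hessian is therefore at least $t^2\{\Sigma_{jj}^{-1}+(v^\top\gamma)^2/Q(v)\}$. This holds pointwise for every admissible $v$, so (F1) proves the lemma. ∎

Next we make the coordinates independent. The extra variable used for this purpose serves only to construct $v$.

**Lemma A.3.** Let $M'=5M$. There is an auxiliary vector $\xi$, not depending on $j$ or on the rule, given which all the variables $Z_i$ and $Z_i-Y_i$ are independent. For vectors $\mu,d$ determined by $\xi$,
$$Z_i\ \text{has density}\ \propto e^{-M'(z-\mu_i)^2/2}\,\Phi(z/\epsilon),\qquad Z_i-Y_i\sim\mathcal N(d_i,\tau^2/M').\tag{7}$$
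Except on an event of exponentially small unconditional probability,
$$\sum_{i\in E}(\mu_i-|\beta_i|)^2\le Cn.\tag{8}$$

*Proof.* Put $V=(Z-\nu,(Z-Y)/\tau)$. The Gaussian factor in (6) is $\exp(-V^\top AV/2)$ for a matrix $0\preceq A\preceq4MI$. Let $A'=I-A/M'$, and draw $\xi\sim\mathcal N(A'V,A'/M')$.

Given $\xi=(\xi_1,\xi_2)$, the Gaussian factor becomes $\exp(-M'\|V-\xi\|^2/2)$. This proves (7) with $\mu=\nu+\xi_1$ and $d=\tau\xi_2$.

Lemma A.1(b) and Gaussian norm bounds give $\|V\|+\|\xi\|\le C\sqrt n$, except with exponentially small probability. Hence $\|\mu-O\|\le C\sqrt n$. Since $|O_i-|\beta_i||\le|\widehat b_i-\beta_i|$, we obtain (8). ∎

**Proof of the upper bounds in Theorem 3.2, and of Theorem 3.3.** Fix a small $\eta>0$. By Markov's inequality, we can discard an exponentially unlikely set of triples $(X,E,S)$ so that (a), (c) and (d) hold, and (8) has conditional probability at least $1-1/n$. The discarded set contributes $o(1)$ to $N$.

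*Step 1: a vector with small entries.* Let $a^*=e_j-Ke_j/K_{jj}$. Direct calculation gives
$$a_j^*=0,\qquad\gamma^\top a^*=R_j^2,\qquad(a^*)^\top\Sigma a^*=\Sigma_{jj}R_j^2.$$
Condition on a value of $\xi$ satisfying (8). For $L\ge2L_0$, let
$$B=\{i\in E\setminus\{j\}:\ |\mu_i|\le L,\ |a^*_i|\le L/\sqrt n,\ |\gamma_i|\le L/\sqrt n\}.$$
Since $\|a^*\|+\|\gamma\|\le C$, at most $Cn/L^2+o(n)$ indices of $E$ lie outside $B$. By (d), we can choose $L=L(\eta)$ so that $a=a^*_B$ satisfies $\|a-a^*\|\le\eta$. Consequently,
$$|a^\top\gamma-R_j^2|\le C\eta,\qquad a^\top\Sigma a\le\Sigma_{jj}R_j^2+C\eta.\tag{9}$$

We will take $v_i=a_i\chi_i$ for $i\in B$, and $v_i=0$ otherwise. Given $\xi$, the weights $\chi_i$ will be independent, have mean one, lie in $[0,1/q]$ for some $q>0$, and vanish when $Z_i>0$.

For such weights, $\mathbb E[\|v\|^2\mid\xi]\le C/q$. The summands of $v^\top\gamma$ are bounded by $C_\eta/(nq)$, and so is the sum of their variances. Bernstein's inequality gives
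$$\mathbb P(|v^\top\gamma-a^\top\gamma|>\eta\mid\xi)\le2e^{-c_\eta nq}.$$
Suppose that $\mathbb E[Q(v)\mid\xi]\le\bar Q$ whenever (8) holds. Since $\psi$ is increasing, concave and at most one, Lemma A.2 yields
$$\mathbb E\,\mathcal I_j\le\psi\bigg(\frac{\bar Q}{\Sigma_{jj}(R_j^2-C\eta)^2}\bigg)+\frac1n+2e^{-c_\eta nq}.\tag{10}$$
In each case below, $nq/\log n\to\infty$. The last two terms are then $o(\tau^2)$.

*Step 2: static rules.* For $i\in B$, integrating (7) over $[-\epsilon,0]$ gives $p_i:=\mathbb P(Z_i\le0\mid\xi)\ge c_\eta\epsilon$. Take $\chi_i=1\{Z_i\le0\}/p_i$, so that $q=c_\eta\epsilon$.

The matrix $\Pi$ is fixed, and $\operatorname{Var}(v_i\mid\xi)\le C_\eta/(n\epsilon)$. Therefore
$$\mathbb E[Q(v)\mid\xi]\le\tau^2a^\top\Pi a+C_\eta\Big(\epsilon+\frac{\tau^2k}{n\epsilon}\Big).$$
Put $k'=\max(k,\log n)$ and $\epsilon=\tau\sqrt{k'/(2Mn)}$. Then $n\epsilon/\log n\to\infty$ by Assumption 1, and
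$$\mathbb E[Q(v)\mid\xi]\le\tau^2a^\top\Pi a+C_\eta\tau\sqrt{k'/n}.\tag{11}$$

We have $\Pi\preceq\Sigma$, $R_j^2\ge c$ and $\tau\sqrt{\log n/n}=o(\tau^2)$. Thus (9)–(11) give
$$\mathbb E\,\mathcal I_j\le C\big(\tau^2+\tau\sqrt{k/n}\big).$$
Because $n_2\asymp n\tau^2$, this is the static upper bound.

If $k=o(n_2)$, the last term of (11) is $o(\tau^2)$. The argument of $\psi$ in (10) is then at most $(1+C\eta)\tau^2/R_j^2$. As $\eta$ is arbitrary, case 1 of Theorem 3.3 follows.

For the rule of PFT, $D'=\operatorname{span}(\Lambda\gamma)$ and $\|\Lambda-I\|\to0$. Hence $a^\top\Pi a=\Sigma_{jj}(a^\top\gamma)^2+o(1)$. The argument of $\psi$ is at most $(1+C\eta)\tau^2$, and $\psi(\tau^2)=n_2/n$.

*Step 3: adaptive rules.* If $k>n\tau$, compare with the static rule $D=\mathbb R^E$, which conditions on less. Step 2 then gives $\mathbb E\,\mathcal I_j\le C\tau$, as required. Assume now that $u=n\tau/k\ge1$, and put $\epsilon=\tau/\sqrt{2Mu}$.

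For $h\ge1$ and $i\in B$, let $\mathcal A_i=\{|Y_i+d_i|\le h\tau\}$. By (7), $Y_i+d_i$ is the sum of $Z_i$ and an independent $\mathcal N(0,\tau^2/M')$ variable. The density of $Z_i$ is at least $c_\eta$ on $[0,1]$. Hence
$$\pi_i:=\mathbb P(\mathcal A_i\mid\xi)\ge c_\eta\min(h\tau,1).$$

Given $(\xi,Y)$, the variables $Z_i$ remain independent. The density of $Z_i$ is proportional to $\Phi(z/\epsilon)$ times a normal density with
$$\text{mean }\ \frac{\tau^2\mu_i+Y_i+d_i}{1+\tau^2}\qquad\text{and variance }\ \frac{\tau^2}{M'(1+\tau^2)}.$$
On $\mathcal A_i$, this mean has absolute value at most $(L+h)\tau$. Integrating over $[-\epsilon,0]$ gives, on $\mathcal A_i$,
$$p_i:=\mathbb P(Z_i\le0\mid\xi,Y_i)\ge c_\eta(\epsilon/\tau)e^{-Ch^2}.$$
Take $\chi_i=1_{\mathcal A_i}1\{Z_i\le0\}/(\pi_ip_i)$, so that $q=c_\eta\epsilon e^{-Ch^2}$.

Given $(\xi,Y)$, the matrix $\Pi$ is fixed. The entries of $v$ are then independent, with means $\tilde a_i=a_i1_{\mathcal A_i}/\pi_i$ and variances at most $C_\eta e^{Ch^2}/(n\tau\epsilon)$. It follows that
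$$\mathbb E[v^\top\Pi v\mid\xi,Y]\le\tilde a^\top\Sigma\tilde a+\frac{C_\eta e^{Ch^2}k}{n\tau\epsilon}.$$
The $\tilde a_i$ are independent given $\xi$, with means $a_i$. Averaging over $Y$ and substituting for $\epsilon$ gives
$$\mathbb E[Q(v)\mid\xi]\le\tau^2a^\top\Sigma a+C\tau^2\max_{i\in B}\frac{1-\pi_i}{\pi_i}+C_\eta e^{Ch^2}\tau u^{-1/2}.\tag{12}$$

Choose $h^2=\max(1,c\log u)$, with $c$ so small that $e^{Ch^2}\le C'u^{1/4}$. Since $u\le n\tau$, we have
$$nq\ge c_\eta n\tau u^{-3/4}\ge c_\eta(n\tau)^{1/4}\ge c_\eta n^{1/8}.$$
Now (10) and (12) give
$$\mathbb E\,\mathcal I_j\le C\Big(\tau^2+\frac{\tau}{\sqrt{\log(e+u)}}\Big),$$
which is the adaptive upper bound.

Finally, let $\tau$ be fixed and $k=o(n)$, so that $u\to\infty$. The laws in (7) are uniformly tight when $|\mu_i|\le L$, after centering $Z_i-Y_i$ at $d_i$. We can therefore choose a constant $h$ such that $\pi_i\ge1-\eta$ for all $i\in B$. Then $nq\ge c_{\eta,\tau}\sqrt n$, and the right side of (12) is at most $\tau^2(a^\top\Sigma a+C\eta)+o(1)$. Equations (9) and (10) prove case 2 of Theorem 3.3. ∎

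### A.3 Rules that attain the bounds

**Proof of Proposition 3.4.** Given $\mathcal F_j$, write $O=o+\sum_lt_l\gamma_{B_l}$ with $o$ fixed, and put $t_0=T$. The blocks are disjoint, so $(t_0,\dots,t_m)$ ranges over a box. Its density is $e^{-\Psi}$, where $\Psi$ is quadratic and
$$g^\top\nabla^2\Psi\,g=\frac{g_0^2}{\Sigma_{jj}}+\frac1{\tau^2}\Big\|\sum_{l\ge1}g_l\gamma_{B_l}-g_0\gamma\Big\|_K^2.$$

Let $g_0=1$. For $l\ge1$, choose a smooth function $g_l(t_l)\in[0,1]$ with three properties:

- it vanishes at the finite endpoints of the range of $t_l$;
- it equals one at distance more than $\tau/\|\gamma_{B_l}\|$ from them;
- it satisfies $|g_l'|\le4\|\gamma_{B_l}\|/\tau$.

Put $s_l=g_l\partial_l\Psi-g_l'$ and $s=\sum_{l\ge0}s_l$. Integration by parts gives $\mathbb E[s_lf]=\mathbb E[g_l\partial_lf]$ for smooth $f$ of polynomial growth. In particular, $\mathbb Es=0$ and $\mathbb E[sT]=1$. Taking $f=s$, and then $f=g_l'$, gives
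$$\mathbb Es^2=\mathbb E[g^\top\nabla^2\Psi\,g]+\sum_l\mathbb E[g_lg_l'\partial_l\Psi-g_lg_l'']=\mathbb E[g^\top\nabla^2\Psi\,g]+\sum_l\mathbb E(g_l')^2.$$

By Cauchy–Schwarz, $\mathcal I_j^{-1}\le\Sigma_{jj}\mathbb Es^2$. Therefore
$$\mathcal I_j^{-1}\le1+\frac{C_M}{\tau^2}\|\gamma_F\|^2+C_M\sum_{l\ge1}\mathbb E\Big[\frac{\|\gamma_{B_l}\|^2}{\tau^2}(1-g_l)^2+(g_l')^2\ \Big|\ \mathcal F_j\Big].$$
The $l$th integrand is at most $17\|\gamma_{B_l}\|^2/\tau^2$. It vanishes unless $O_i\le\tau|\gamma_i|/\|\gamma_{B_l}\|$ for some $i\in B_l$. A union bound and averaging given $\Gamma$ prove (4). ∎

In the rest of the Appendix, unconditional expectations are restricted to the event in Lemma A.1(a). On this event,
$$\sum_{j\in E}(\gamma_i^j)^2\le C\qquad\text{for every }i\in E.\tag{13}$$

**Lemma A.4.** Given $(X,E,S)$, the density of $O_i$ is bounded by a number $f_i$, where $\mathbb E\sum_{i\in E}f_i^2\le Cn$.

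*Proof.* The vector $O$ is $\mathcal N(\nu,(1+\tau^2)\Sigma)$ restricted to the orthant. Given its other coordinates, $O_i$ is a normal variable restricted to $(0,\infty)$. Before restriction, its variance has order one and its mean is $O_i-[K(O-\nu)]_i/K_{ii}$.

By (5), this mean is at least $-C|X_i^\top(\tilde y-X\beta)|$. The Mills ratio bound shows that the conditional density is at most $C(1+|X_i^\top(\tilde y-X\beta)|)$. Let $f_i$ be the expectation of this bound given $(X,E,S)$, and apply Jensen's inequality. ∎

**Proof of the lower bounds in Theorem 3.2.** By (3), every rule has $N\ge n_2$. It remains to obtain the second term in each rate.

*Static rule.* Proposition 3.4, Lemma A.4 and Cauchy–Schwarz give
$$\mathbb E[\mathcal I_j^{-1}\mid X,E,S]\le1+\frac C\tau\sum_l\|\gamma^j_{B_l}\|^2\|f_{B_l}\|.$$
Sum over $j$, using (13), $|B_l|\le2n/k$ and $\sum_l\|f_{B_l}\|\le\sqrt k\|f\|$. We obtain
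$$\mathbb E\sum_{j\in E}\mathcal I_j^{-1}\le n+\frac{Cn}{\tau\sqrt k}\,\mathbb E\|f\|\le\frac{Cn}\tau\sqrt{\frac nk}.$$
Cauchy–Schwarz also gives
$$\mathbb E\sum_{j\in E}\mathcal I_j\ge\frac{(\mathbb E|E|)^2}{\mathbb E\sum_{j\in E}\mathcal I_j^{-1}}.\tag{14}$$
Since $\mathbb E|E|\ge cn$, we conclude that $N\ge c\tau\sqrt{kn}\ge c\sqrt{kn_2}$.

*Adaptive rule.* Define a joint law $\mathbb P^*$ for the data and the target by $\mathbb E^*g_j=\mathbb E\sum_{j\in E}g_j/\mathbb E|E|$. We must show that $\mathbb E^*\mathcal I_j\ge c\tau/h$. Let
$$\mathcal T=\Big\{|\nu_j|\le L,\ \max_{i\ne j}|\gamma_i|\le\tau\Big\}.$$
By Lemma A.1(b), the first condition fails for at most $Cn/L^2+o(n)$ targets when $L\ge2L_0$. By part (e), the second fails for at most $C\sqrt{n\log n}/\tau=o(n)$ targets. Fix $L$ so that $\mathbb P^*(\mathcal T)\ge3/4$.

Work on $\mathcal T$, condition on $(X,E,S,\Gamma)$, and let $i\ne j$. By (F2), $O_i=\Gamma_i+\gamma_iT+W_i$ has variance proxy at most $C\tau^2$ under every value of $\nu_j$. The derivative of its mean in $\nu_j$ is $\operatorname{Cov}(O_i,T)/\Sigma_{jj}$, which has absolute value at most $C\tau$. Hence its true mean, and by (F3) its mode, lie within $C\tau$ of $\widehat o_i$.

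For large $C_1$, this has two consequences. First, if $\widehat o_i>h\tau$, the density of $O_i$ is nondecreasing on $(0,\tau]$. Thus, for $0\le x\le1$,
$$\mathbb P(O_i\le x\tau\mid\Gamma)\le x\,\mathbb P(O_i\le\tau\mid\Gamma)\le x\,e^{-c(\widehat o_i/\tau)^2}.\tag{15}$$
Second, $i\in H_r$ implies $\mathbb P(O_i\le2^{r+1}h\tau\mid\Gamma)\ge1/2$.

The second consequence, Lemma A.4 and (13) give
$$\mathbb E^*\Big[1_{\mathcal T}\Big(\frac{|H_r|}n+\|\gamma_{H_r}\|^2\Big)\Big]\le C2^rh\tau.$$
Lemma A.4 also gives $\mathbb P^*(O_j\le\tau)\le C\tau$. Apply Markov's inequality and sum the failure probabilities over $r$. With $\mathbb P^*$-probability at least $1/2$, the event $\mathcal T$ holds and
$$\frac{|H_r|}n+\|\gamma_{H_r}\|^2\le C4^rh\tau\quad\text{for all }r\ge0,\qquad\mathbb P(O_j\le\tau\mid\Gamma)\le C\tau.$$
This event is determined by $(X,E,S,j,\Gamma)$. On it, we bound the contributions to the braces in (4).

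The frozen set contributes at most $Ch\tau$.

A block $B\subseteq H_r\setminus H_{r-1}$ formed by the rule has size at most $1+2^{r+2}|H_r|/k\le C8^rh(1+n\tau/k)$. By (15), it contributes at most $\|\gamma_B\|^2\sqrt{|B|}\,e^{-c4^rh^2}$. All such blocks together contribute at most
$$Ch\tau\sum_{r\ge1}12^r\sqrt{h(1+n\tau/k)}\ e^{-c4^rh^2}\le Ch\tau,$$
by the definition of $h$ with $C_1$ large.

In the last block, $\gamma_j=1$, and the index $j$ contributes at most $C\tau$. Every other index in it has $\widehat o_i>h\tau\max(1,k/4)$. By (15), these indices contribute at most $Cne^{-ck^2h^2}$. This is at most $\tau$ for large $C_1$, because
$$k\log(e+n\tau/k)\ge\log(e+n\tau)\ge\tfrac12\log n.$$

Thus $\mathbb E[\mathcal I_j^{-1}\mid\Gamma]\le Ch/\tau$ with $\mathbb P^*$-probability at least $1/2$. Jensen's inequality gives $\mathbb E^*\mathcal I_j\ge c\tau/h$. Since $n\tau\asymp\sqrt{nn_2}$, the proof is complete. ∎

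**Proof of Corollary 4.1.** For fixed $E$ and $j\in E$, the variable $n\|X_j\|^2(1-R_j^2)$ is $\chi^2_{n-|E|+1}$. Also, $\min_j\|X_j\|^2\ge1/2$ with probability tending to one.

Apply $\mathbb P(\chi_d^2>t)\le2^{d/2}e^{-t/4}$ and a union bound over $j$ and all sets with $|E|\ge(1-\delta)n$. Such sets omit at most $\delta n$ of the $p\le n$ features. For a small $\delta$ depending only on $\eta$, all of them satisfy $\min_{j\in E}R_j^2\ge1-\eta/4$ with probability tending to one.

Take $\kappa=1-\delta/2$ and $L_0\ge2$. By Lemma A.1(b), except with exponentially small probability,
$$\#\{i:|\widehat b_i|\le1\}\le Cn/L_0^2,$$
where $C$ does not depend on $L_0$. For large $L_0$, we therefore have $|E|\ge(1-\delta)n$. Case 2 of Theorem 3.3 now gives
$$\limsup_{n\to\infty}\frac{N^{\rm ad}_{k_n}}{n_2}\le\frac{1+\tau^2}{\tau^2+1-\eta/4}\le1+\eta.$$

For the unreduced pivot, apply Proposition 3.4 with singleton blocks and $F=\emptyset$. By (13),
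$$\mathbb E\sum_{j\in E}\mathcal I_j^{-1}\le\mathbb E|E|+\frac C{\tau^2}\,\mathbb E\#\{i\in E:O_i\le\tau\}\le\mathbb E|E|+\frac{Cn}{\tau^2L_0^2}+o(1).$$
Again $C$ does not depend on $L_0$. Increasing $L_0$ and applying (14) gives $\liminf N_p^{\rm st}/n\ge1-\eta$. ∎
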